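\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bt}{\bar\theta}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\marg}{\operatorname{marg}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\nf}{n^{\rm first}}
\newcommand{\nm}{n^{\rm mid}}
\newcommand{\nl}{n^{\rm last}}

\title{\bfseries A Reversibility Criterion for the Convergence of\\ Reweighted Message Passing}
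\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which weights make sequential reweighted message passing (SRMP) and anisotropic min-sum diffusion converge. These methods for MAP inference improve a dual bound monotonically, but convergence of their iterates has been known only for special weights. On any connected factor graph with average variable degree at least four, and for weights in $(0,1)$, we prove that the iterates converge for every model if and only if the weights satisfy detailed balance. Otherwise the beliefs oscillate forever on an open set of models. The default weights of SRMP can violate detailed balance on higher-order graphs, and we give a Boolean model with a single non-zero interaction table on which SRMP cycles. We also confirm Kolmogorov's conjecture that the SRMP iterates stay bounded. Finally, under detailed balance, an error bound yields linear convergence for Boolean submodular factors of any arity, at a rate that does not depend on the potentials.
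\end{abstract}

\section{Introduction}
\label{sec:intro}

Maximum a posteriori (MAP) inference in a graphical model asks for a minimizer of a sum of functions, each depending on a few discrete variables. It is the prediction step of many structured models in vision and language~\cite{savchynskyy}. The problem is NP-hard, and large instances are often treated by block-coordinate ascent on the dual of a linear programming relaxation. Min-sum diffusion~\cite{werner07}, sequential tree-reweighted message passing (TRW-S)~\cite{trws} and convex max-product~\cite{hazan} are of this type. They are commonly called convergent because the dual bound is monotone. However, the dual is non-smooth and its block maximizers are not unique, so the iterates can keep moving after the bound has settled. The iterates contain the beliefs from which labelings are decoded.

SRMP, due to Kolmogorov~\cite{srmp}, extends TRW-S to higher-order models. A variable collects min-marginals from its factors and returns prescribed fractions of their sum. These fractions, called weights, may differ between factors and between forward and backward passes. Kolmogorov proved that every limit point of the iterates is locally consistent. He conjectured that the iterates are bounded, so that limit points exist, and left this open~\cite[Remark~3]{srmp}. He also noted that forward and backward passes generally end in different states~\cite[Remark~4]{srmp}. The appropriate convergence question therefore concerns the state after each complete round. We answer it in terms of the weights.

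Two kinds of guarantees are available. Convergence to a \emph{set} of locally consistent states holds for wide classes of weights~\cite{srmp,savchynskyy}. Convergence to a \emph{point} was conjectured for diffusion decades ago and proved by Vor\'a\v cek and Werner~\cite{vw}, for updates that average two min-marginals. Their proof sorts all table entries on a common scale. General weights provide no such scale. We show that the existence of one, expressed by the following condition, is what decides convergence. Here $w(i,\alpha,j)$ is the weight with which variable $i$ computes the message that variable $j$ finds in factor $\alpha$.

\begin{definition}[Reversible weights]\label{def:rev}
The weights are reversible if there are numbers $c_i>0$ such that
\[
c_i\,w(i,\alpha,j)=c_j\,w(j,\alpha,i)\qquad\text{for every factor $\alpha$ and all distinct $i,j\in\alpha$.}
\]
\end{definition}

\paragraph{Contributions.} We prove three results.
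\begin{enumerate}[(i)]
\item Reversible weights give iterates of finite total length. Under Assumption~\ref{as:graph}, any violation of reversibility, however small, produces an open set of models \emph{on the same graph} for which the iterates do not converge (Theorem~\ref{thm:main}). This converse is our main result.
\item The SRMP iterates are always bounded (Proposition~\ref{prop:bounded}), but they need not converge (Example~\ref{ex:cycle}). For the default weights, reversibility is a counting condition at each variable, and a change of one denominator enforces it (Corollary~\ref{cor:srmp}).
\item For reversible weights and Boolean submodular factors, convergence is linear, with a ratio determined by the graph and the weights (Theorem~\ref{thm:linear}). The general bound of~\cite{vw} gives $O(1/\eps)$ rounds until an update is smaller than $\eps$. On this class, $O(\log(1/\eps))$ rounds bring the iterate within $\eps$ of its limit.
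\end{enumerate}

\paragraph{Overview of the argument.} With reversible weights, an update averages the min-marginals of a fixed family of subproblems, and a weighted form of the energy in~\cite{vw} bounds the length of the trajectory. For (iii), we round a nearly consistent state to a consistent one whose distinct values are well separated. Applying the energy to one value at a time bounds the remaining length by a multiple of the current inconsistency.

For the converse, we use labels as the gates of a circuit. A table entry can carry a small signal from one label to another without any reaction on the sender, provided that the receiver has the larger weighted belief. Under reversibility these one-way connections cannot form a loop. Without it they can, but a single loop attenuates the signal. A spectral estimate on a cover of the graph supplies many loops with the same sign and delay, whose gains add up to less than $-1$. Clipping the signal at one gate then gives a stable oscillation.

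\paragraph{Related work.} TRW-S~\cite{trws} is a sequential form of the method of Wainwright, Jaakkola and Willsky~\cite{wjw}. Schoenemann and Kolmogorov~\cite{gtrws} extend it to higher-order factors through monotonic junction chains, and our sufficiency proof uses their decomposition. Convex max-product~\cite{hazan} derives its weights from counting numbers, which makes them reversible. Savchynskyy~\cite{savchynskyy} proves convergence to arc consistency for a class of anisotropic diffusions. Vor\'a\v cek and Werner~\cite{vw} also exhibit cycling, for a mid-point rule of coordinate descent on problems outside the message passing setting. Optimality of fixed points for submodular models is known~\cite{kw,werner10}; our addition is the rate. Deriving linear rates from error bounds is a classical approach~\cite{luotseng}.

\paragraph{Organization.} Section~\ref{sec:setup} defines the algorithms and states the results. Section~\ref{sec:avg} analyzes weighted min-marginal averaging. Section~\ref{sec:proofs} proves the main results, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{sec:app} contains a lemma on submodular functions.

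\section{Setup and Main Results}
\label{sec:setup}

\subsection{Graphical Models}

\paragraph{Notation.} Throughout, $\norm{\cdot}$ is the sup-norm. The min-marginal of a table $g$ at variable $i$ is $(\marg_i g)(a):=\min\{g(x):x_i=a\}$.

Let $V$ be a finite, totally ordered set of variables with finite label sets. Let $\cF$ be a family of subsets of $V$, called factors, each of size at least two. The degree of a variable is the number of factors containing it. A model is a collection $\bt$ of real tables, with energy
\[
f(x)=\sum_{i\in V}\bt_i(x_i)+\sum_{\alpha\in\cF}\bt_\alpha(x_\alpha).
\]
Messages $o_{i\alpha}(x_i)$, $i\in\alpha$, define the reparametrization
\[
\theta_\alpha=\bt_\alpha+\sum_{i\in\alpha}o_{i\alpha},\qquad \theta_i=\bt_i-\sum_{\alpha\ni i}o_{i\alpha}.
\]
Its tables still sum to $f$, so the sum of their minima is a lower bound on $\min f$.

\subsection{Reweighted Message Passing}

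An update of variable $i$ uses weights $\omega_{i\alpha}\ge0$ with $\sum_{\alpha\ni i}\omega_{i\alpha}\le1$. It sets
\begin{align}
m_{i\alpha}=\marg_i\Big(\bt_\alpha+\sum_{j\in\alpha\setminus\{i\}}o_{j\alpha}\Big),\qquad
b_i=\bt_i+\sum_{\alpha\ni i}m_{i\alpha},\qquad
o_{i\alpha}=\omega_{i\alpha}b_i-m_{i\alpha}.\label{eq:update}
\end{align}
We call $b_i$ the belief. Equivalently, each $\marg_i\theta_\alpha$ is moved into $\theta_i$, which becomes $b_i$, and the fraction $\omega_{i\alpha}$ of $b_i$ is returned to $\theta_\alpha$. This is the anisotropic diffusion update of~\cite[Figure~1(a)]{srmp}. It depends only on $\theta$. Messages start at zero unless stated otherwise, and non-zero initial messages can always be absorbed into $\bt$.

We consider two schedules. In the \emph{cyclic} schedule, a round is one pass through $V$ in increasing order, with fixed weights $\omega$. In the \emph{alternating} schedule, a round is an increasing pass with weights $\omega^+$ followed by a decreasing pass with weights $\omega^-$. We write $\theta^n$ for the reparametrization after $n$ rounds.

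A \emph{step} is a triple $e=(i,\alpha,j)$ with distinct $i,j\in\alpha$. It leads from $i$ to $j$, and its reverse is $\bar e=(j,\alpha,i)$. In the cyclic schedule, we say that $e$ is \emph{sent} in every pass, and set $w(e):=\omega_{i\alpha}$. In the alternating schedule, $e$ is sent in increasing passes if $i<j$, with $w(e):=\omega^+_{i\alpha}$, and in decreasing passes if $i>j$, with $w(e):=\omega^-_{i\alpha}$. Apart from the initial messages, the message $o_{i\alpha}$ found by an update of $j$ always comes from a pass in which $e$ is sent, and so was computed with weight $w(e)$. All other messages are overwritten before they are read.

SRMP uses the alternating schedule. Let $\nf_i$, $\nm_i$ and $\nl_i$ count the factors in which $i$ is the first, an interior, or the last variable. On a factor graph, the default weights~\cite[Eq.~(14)]{srmp} are
\begin{align}
w(i,\alpha,j)=
\begin{cases}
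1/\max\{\nf_i+\nm_i,\ \nl_i\},& i<j,\\
1/\max\{\nl_i+\nm_i,\ \nf_i\},& i>j,
\end{cases}\label{eq:default}
\end{align}
and messages that are never read have weight zero.

\subsection{Convergence Criterion and Rate}

We assume throughout that $w(e)>0$ for every step. The converse also needs the following assumption.

\begin{assumption}\label{as:graph}
The factor graph is connected, its average variable degree is at least four, and $w(e)<1$ for every step.
\end{assumption}

\begin{theorem}\label{thm:main}
Fix a factor graph, one of the two schedules, and its weights.
\begin{enumerate}[(i)]
\item If the weights are reversible, then $\sum_n\norm{\theta^{n+1}-\theta^n}<\infty$ for all label sets and all models. In particular, $\theta^n$ converges.
\item If the weights are not reversible and Assumption~\ref{as:graph} holds, then there are finite label sets and a non-empty open set of models for which $\theta^n$ does not converge. For these models, the difference between the beliefs of two labels of one variable does not converge either.
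\end{enumerate}
\end{theorem}

The lower bound is monotone, so it converges in both cases. In case (ii), a stopping rule that waits for the beliefs to settle need never be met.

\begin{corollary}[Default SRMP]\label{cor:srmp}
Let the factor graph be connected, with all variable degrees at least three and average degree at least four. SRMP with weights~\eqref{eq:default} converges for all label sets and models if and only if $\nf_i=\nl_i$ whenever $\nm_i>0$. On every factor graph, the weights
\begin{align}
w(i,\alpha,j)=1/\big(\nm_i+\max\{\nf_i,\nl_i\}\big)\label{eq:repair}
\end{align}
give convergence for all models.
\end{corollary}

The weights~\eqref{eq:repair} are those of a uniform decomposition into maximal monotonic chains, as in~\cite{gtrws}. Thus, on the graphs in the corollary, default SRMP converges for all models exactly when it coincides with that chain method.

For the next result, identify a Boolean labeling with the set of variables labeled $1$. A table $g$ is submodular if $g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)$ for all $X,Y$.

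\begin{theorem}[Linear rate]\label{thm:linear}
Let the weights be reversible. There are $C<\infty$ and $\zeta\in(0,1)$, depending only on the graph, the schedule and the weights, such that every Boolean model with submodular tables satisfies
\[
\norm{\theta^n-\theta^\infty}\le C\norm{\bt}\zeta^n,\qquad n\ge0.
\]
Choosing the smallest minimizer of each limiting belief gives a minimizer of $f$.
\end{theorem}

Boundedness needs no condition on the weights. It also holds in the general setting of~\cite{srmp}, where the receiving variable is replaced by a factor $\beta$, which collects min-marginals over $x_\beta$ from some factors containing it. There the index $\alpha$ ranges over all tables, including the unary ones.

\begin{proposition}[Boundedness]\label{prop:bounded}
Along any sequence of anisotropic diffusion updates from $\theta^0$, every entry has absolute value at most $3\sum_\alpha\norm{\theta^0_\alpha}$.
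\end{proposition}

The implementation in~\cite[Algorithm~1]{srmp} performs such updates from its second pass onward. Applying the proposition from that time proves the conjecture in~\cite[Remark~3]{srmp}.

The models in Theorem~\ref{thm:main}(ii) may have many labels. If the graph can be chosen, two labels suffice.

\begin{example}[SRMP cycles]\label{ex:cycle}
Take Boolean variables $1<2<3<4$ and the factor $\alpha=\{1,2,3,4\}$. Attach $4,3,3,6$ pairwise factors with zero tables to these variables, respectively. Each leads to its own new variable, which is placed after $4$ and has a zero unary table. The messages read from the new variables are zero, so they only affect the weights. By~\eqref{eq:default}, variable $1$ uses weight $1/5$, variable $4$ uses $1/6$, and variables $2,3$ use $1/4$ forward and $1/3$ backward. Set $\bt_i(0)=0$ and
\begin{gather*}
(\bt_1(1),\dots,\bt_4(1))=(1850,1200,1200,1980),\qquad \bt_\alpha(0000)=0,\\
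\bt_\alpha(1001)=-330,\qquad \bt_\alpha(1100)=\bt_\alpha(1010)=-370,\qquad \bt_\alpha(0111)=-600.
\end{gather*}
The other entries of $\bt_\alpha$ equal $1000$.

Suppose that $o_{i\alpha}(0)=0$, and that the values $o_{i\alpha}(1)$ being read are within $5$ of the following: $370$ for $i=1$; $300$ forward and $400$ backward for $i=2,3$; and $330$ for $i=4$. Then $m_{i\alpha}(0)=0$, and $m_{i\alpha}(1)$ is attained at $1001$, $1100$, $1010$, $0111$ for $i=1,2,3,4$. Indeed, at the stated values these candidates equal $0$ and all competitors are at least $30$. The deviations change the former by at most $10$ and the latter by at most $15$.

If $m_{1\alpha}(1)=y$ in a forward pass, then~\eqref{eq:update} gives, at label $1$,
\[
o_{1\alpha}=370-\tfrac45y,\qquad o_{2\alpha}=o_{3\alpha}=300+\tfrac35y,\qquad m_{4\alpha}=\tfrac65y.
\]
The backward pass gives $o_{4\alpha}=330-y$ and $o_{2\alpha}=o_{3\alpha}=400+\frac8{15}y$. Hence $m_{1\alpha}(1)=-y$ in the next round. Start from $o_{2\alpha}(1)=o_{3\alpha}(1)=400$ and $o_{4\alpha}(1)=335$, with all other messages zero. Then the forward belief $b_1(1)$ alternates between $1855$ and $1845$ forever.
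\end{example}

\section{Weighted Min-Marginal Averaging}
\label{sec:avg}

This section studies the process to which reversible weights reduce. Section~\ref{subsec:reduction} gives the reduction.

\subsection{Setup and the Length Bound}

Consider finitely many tables $y_T$, each on a non-empty set of variables and each with a weight $\rho_T>0$. We regard $y$ as a vector with $M$ entries, and write $i\in T$ if $i$ is a variable of $y_T$. For a label $(i,a)$, the entries of $y_T$ with $x_i=a$ form a \emph{block}. Let $\mu_T$ be its minimum, and let $\bar\mu$ be the $\rho$-weighted mean of $\mu_T$ over $T\ni i$.

The \emph{move} at $(i,a)$ adds $\bar\mu-\mu_T$ to the block in each $T\ni i$. Its \emph{size} is $\max_T|\bar\mu-\mu_T|$. Moves preserve $\sum_T\rho_Ty_T$ and never decrease the smallest entry of $y$. On Boolean variables they also preserve submodularity. The residual $\res(y)$ is the largest difference between two block minima of the same label. We call $y$ \emph{consistent} if $\res(y)=0$.

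\begin{theorem}[Length bound]\label{thm:length}
\begin{enumerate}[(i)]
\item Every sequence of moves has finite total size.
\item Suppose that the variables are Boolean. There is $C_0\ge1$, depending only on the variable sets and on $\rho$, such that every sequence of moves from submodular tables $y$ has total size at most $C_0\res(y)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the Length Bound}

\subsubsection{A Truncated Energy}

Set $\kappa:=\sum_T\rho_T/\min_T\rho_T$, $q:=1/(2\kappa+1)$ and $c_0:=q^M/(2\kappa)$. For a set $S$ of entries and $\tau\in\mathbb R\cup\{\infty\}$, let $z_{(1)}\le z_{(2)}\le\cdots$ be the numbers $\min\{y_s,\tau\}$, $s\in S$. Define
\[
E_{S,\tau}(y):=\sum_{r=1}^{|S|}q^rz_{(r)}.
\]
Up to sign and scale, this is the energy of~\cite[Section~2.1]{vw}, restricted to $S$ and truncated at $\tau$. It is $1$-Lipschitz because $\sum_rq^r\le1$.

\begin{lemma}\label{lem:energy}
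Suppose that a move has $\bar\mu\le\tau$, and that its smallest block minimum is attained at an entry $s^\star\in S$. Then it increases $E_{S,\tau}$ by at least $c_0$ times its size.
\end{lemma}

\begin{proof}
The entry $s^\star$ rises by $\Delta:=\bar\mu-\min_T\mu_T$. Since the weighted shifts sum to zero, the size is at most $\kappa\Delta$. After the move, $s^\star$ has value $\bar\mu$, and every shifted entry is at least $\bar\mu$. Sort the new truncated entries so that $s^\star$, at position $r$ say, precedes all other shifted entries. By the rearrangement inequality, the old energy is at most the sum $\sum_k q^kz_k$ of the old truncated entries taken in this order. The increase is therefore at least
\[
q^r\Delta-\kappa\Delta\sum_{k>r}q^k\ge\tfrac12q^r\Delta\ge c_0\kappa\Delta.\qedhere
\]
\end{proof}

\subsubsection{Stability near a Consistent State}

Put $C_1:=(1+(4\kappa M+1)/c_0)^M$.

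\begin{lemma}\label{lem:stable}
Let $y^\star$ be Boolean, submodular and consistent. Suppose that its distinct values differ by more than $2C_1\delta$. If $\norm{y-y^\star}\le\delta$, then every sequence of moves from $y$ has total size at most $(C_1-1)\delta$.
\end{lemma}

\begin{proof}
The \emph{level} of a label, and of its move, is its common block minimum in $y^\star$. Let $S_\ell$ be the set of entries at which $y^\star$ equals $\ell$.

We use induction on the number of moves. By the induction hypothesis, the state before each move is within $C_1\delta$ of $y^\star$. Hence all block minima of a level-$\ell$ move are attained in $S_\ell$. Let $\lambda_\ell$ be the total size of the level-$\ell$ moves, and put $d:=\delta+\sum_{\ell'<\ell}\lambda_{\ell'}$. Moves of higher level do not touch $S_\ell$. Moves of lower level change its entries by at most $d-\delta$ in total.

Give entry $x$ of table $T$ the weight $\rho_T\pi_T(x)$, where $\pi_T$ is supplied by Lemma~\ref{lem:cover} for $y_T^\star$ and $\ell$. These weights are supported on $S_\ell$. By consistency, $\pi_T$ gives the block of a level-$\ell$ label the same positive mass in every table. A level-$\ell$ move therefore preserves the weighted mean of the entries in $S_\ell$. It also does not decrease their minimum.

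Thus, at all times, every entry of $S_\ell$ is at least $\ell-d$, and their weighted mean is at most $\ell+d$. Each positive weight is at least a fraction $1/(2\kappa M)$ of the total. So every entry of positive weight is at most
\[
\tau:=\ell-d+4\kappa Md.
\]
Every block of a level-$\ell$ label contains such an entry. Hence Lemma~\ref{lem:energy} applies to all level-$\ell$ moves with $S=S_\ell$. The energy stays in an interval of length $4\kappa Md$, and the other moves decrease it by at most $d$ in total. This gives $c_0\lambda_\ell\le(4\kappa M+1)d$. There are at most $M$ levels, so $\delta+\sum_\ell\lambda_\ell\le C_1\delta$.
\end{proof}

\subsubsection{Completing the Proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:length}}]
The entries are bounded below, and invariance of $\sum_T\rho_Ty_T$ then bounds them above. Lemma~\ref{lem:energy}, with all entries and $\tau=\infty$, proves (i).

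For (ii), assume $r:=\res(y)>0$, since otherwise nothing moves. Let $\cL$ be the finite family of linear forms consisting of all differences of two entries and all slacks $y_T(X)+y_T(Y)-y_T(X\cup Y)-y_T(X\cap Y)$. Each satisfies $|\phi(z)|\le4\norm z$. By equivalence of norms on a quotient space, there is $C_2\ge1$ such that, for every $I\subseteq\cL$, the distance from any $z$ to the common kernel of $I$ is at most $C_2\max_{\phi\in I}|\phi(z)|$.

Set $B:=(2C_1+4)C_2$. One of the intervals $(B^kr,B^{k+1}r]$, $0\le k\le|\cL|$, contains none of the numbers $|\phi(y)|$. For this $k$, let $I:=\{\phi:|\phi(y)|\le B^kr\}$ and $\delta:=C_2B^kr$. Choose $y^\star$ in the common kernel of $I$ with $\norm{y-y^\star}\le\delta$. A form outside $I$ has the same sign at $y$ and $y^\star$, and
\[
|\phi(y^\star)|>B^{k+1}r-4\delta=2C_1\delta.
\]
In particular, $\phi(y)\ge0$ implies $\phi(y^\star)\ge0$ for every $\phi\in\cL$. So $y^\star$ is submodular, and block minimizers of $y$ remain block minimizers of $y^\star$. Those of a common label differ by at most $r$ in $y$, hence are equal in $y^\star$. Thus $y^\star$ is consistent. Lemma~\ref{lem:stable} proves (ii) with $C_0:=C_1C_2B^{|\cL|}$.
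\end{proof}

\section{Proofs of the Main Results}
\label{sec:proofs}

We first reduce reversible weights to Section~\ref{sec:avg}. For irreversible weights, we then find a family of closed walks with large total gain and turn it into a model.

\subsection{Reversible Weights and Their Equivalence to Averaging}
\label{subsec:reduction}

Let $c_i$ be as in Definition~\ref{def:rev}. The number $\rho_\alpha:=c_iw(i,\alpha,j)$ does not depend on $i$ or $j$. This is immediate for the cyclic schedule. For the alternating schedule, $c_i\omega^+_{i\alpha}=c_j\omega^-_{j\alpha}$ for all $i<j$ in $\alpha$. Taking $i$ first or $j$ last links all these numbers.

A \emph{chain} is either a single variable, or a sequence of factors in which the last variable of each factor is the first variable of the next. These shared variables are its \emph{junctions}. There are finitely many chains $T$, with weights $\rho_T>0$, such that
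\begin{align}
\sum_{T\ni\alpha}\rho_T=\rho_\alpha,\qquad\sum_{T\ni i}\rho_T=c_i.\label{eq:chains}
\end{align}
For the cyclic schedule, let every factor be its own chain. Since $\sum_{\alpha\ni i}\rho_\alpha\le c_i$, single variables can supply the remainder.

For the alternating schedule, view $\alpha$ as an arc from its first to its last variable, carrying flow $\rho_\alpha$. Decompose this acyclic flow into paths from vertices with net outflow to vertices with net inflow. The chains containing $i$ then have total weight equal to the larger of two sums of $\rho_\alpha$: over the factors $\alpha\ni i$ with a variable after $i$, and over those with a variable before $i$. Both are at most $c_i$, because the weights of each update sum to at most one. Single variables again supply the remainder.

After the first round, use the most recent $b_i$ and $m_{i\alpha}$ to define
\[
h_i:=\frac{b_i}{c_i},\qquad
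h_\alpha:=\frac1{\rho_\alpha}\Big(\bt_\alpha+\sum_{i\in\alpha}(\rho_\alpha h_i-m_{i\alpha})\Big),\qquad
y_T:=\sum_{\alpha\in T}h_\alpha-\sum_{j\text{ junction of }T}h_j.
\]
For a single variable $i$, put $y_T:=h_i$.

\begin{lemma}\label{lem:reduction}
From the second round onward, an update of $i$ performs on $y$ the moves at all labels of $i$. For $n\ge2$, $\norm{\theta^{n+1}-\theta^n}$ is at most a constant times the total size of the moves in rounds $n$ and $n+1$. The constant does not depend on the model.
\end{lemma}

\begin{proof}
Every message that is read equals $\rho_\alpha h_k-m_{k\alpha}$. Hence $\marg_jh_\alpha=h_j$ when $j$ is the most recently updated variable of $\alpha$.

Consider an update of $i$ and a chain $T\ni i$. A factor of $T$ that does not contain $i$ occurs only in the alternating schedule. It lies on one side of $i$, and its most recently updated variable is its junction $j$ nearest to $i$. Thus $\marg_j(h_\alpha-h_j)=0$, and these factors can be eliminated successively from the ends of $T$. Immediately after the update, this gives $\marg_iy_T=h_i^{\rm new}$. Immediately before it, we obtain
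\begin{align}
\marg_iy_T=h_i^{\rm old}+\sum_{\alpha\in T,\ \alpha\ni i}\frac{m^{\rm new}_{i\alpha}-m^{\rm old}_{i\alpha}}{\rho_\alpha}.\label{eq:before}
\end{align}
The update changes only the tables with $T\ni i$, each by a function of $x_i$. By~\eqref{eq:chains},
\[
\sum_T\rho_Ty_T=\sum_\alpha\rho_\alpha h_\alpha+\sum_i\Big(c_i-\sum_{\alpha\ni i}\rho_\alpha\Big)h_i=f.
\]
So these changes have weighted sum zero. Since they equalize the min-marginals, they are the asserted moves.

At most one term of the sum in~\eqref{eq:before} is non-zero. Indeed, there are two terms only at a junction, and between consecutive updates of $i$ the alternating schedule visits only one side of $i$. Moreover, $h_i^{\rm old}$ was the min-marginal of $y_T$ after the previous update of $i$. Hence $\norm{m^{\rm new}_{i\alpha}-m^{\rm old}_{i\alpha}}$ is at most $\rho_\alpha$ times the total size of the intervening moves. Finally, $\theta^n$ is a fixed linear function of $\bt$ and the most recent $m_{i\alpha}$.
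\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:linear}}]
The first statement follows from Lemma~\ref{lem:reduction} and Theorem~\ref{thm:length}(i).

For the second, the tables $y_T$ are submodular. Let $y^n$ be their state after round $n\ge1$, and let $\Lambda_n$ be the total size of all later moves. Take a label that attains $\res(y^n)$. If the moves preceding it in the next round have total size $d$, its own move has size at least $(\res(y^n)-2d)/2$. Therefore, by Theorem~\ref{thm:length}(ii),
\[
\Lambda_n-\Lambda_{n+1}\ge\frac{\res(y^n)}2\ge\frac{\Lambda_n}{2C_0}.
\]
Updates are Lipschitz and fix the zero model, so $\res(y^1)$, $\norm{\theta^1}$ and $\norm{\theta^2}$ are $O(\norm{\bt})$. Lemma~\ref{lem:reduction} gives the rate with $\zeta:=1-1/(2C_0)$.

The limit of $y^n$ is consistent, with min-marginals $\lim b_i/c_i$. The minimizers of a submodular table form a lattice, and the least one gives each variable the smallest minimizer of its min-marginal. The stated labeling thus minimizes every limiting $y_T$, and hence $f$.
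\end{proof}

\subsection{Closed Walks with Large Gain}

A \emph{walk} is a sequence of steps, each starting where the previous one ends. For consecutive steps $e=(k,\beta,i)$ and $e'=(i,\alpha,j)$, define the \emph{gain}
\[
\gamma(e,e'):=w(e')-\mathbf 1\{\alpha=\beta\}.
\]
Under Assumption~\ref{as:graph}, it is negative if $\alpha=\beta$ and positive otherwise. Define the \emph{delay} $d(e,e')$ to be $0$ if $k$ precedes $i$ in the passes in which $e'$ is sent, and $1$ otherwise. If $e'$ is sent in pass $p$, it uses the message sent along $e$ in pass $p-d(e,e')$.

The gain of a closed walk is the product of the gains of its cyclically consecutive pairs, and its delay is the sum of their delays. The delay is positive, since a closed walk cannot be monotone in the order of $V$. Its \emph{ratio} is $\prod_ew(e)/w(\bar e)$, taken over its steps.

If all closed walks have ratio one, then multiplying $w(e)/w(\bar e)$ along walks from a fixed variable defines the numbers $c_i$ of Definition~\ref{def:rev}. This is the usual cycle criterion for reversibility~\cite{kelly}. Reversing a walk inverts its ratio, so irreversible weights admit a closed walk of ratio less than one.

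\begin{lemma}\label{lem:walks}
Let Assumption~\ref{as:graph} hold, and let the weights be irreversible. There is a finite set $\cW$ of closed walks, with a common length, a common first step and a common last step, such that:
\begin{enumerate}[(a)]
\item every walk has ratio less than one;
\item all walks have the same delay $K$, and their gains sum to $-A$ for some $A>1$;
\item if two walks agree after position $r$ and use the same factor at position $r$, then they agree at position $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: A graph whose closed walks have ratio one.} Define a multigraph $G$ on $V\times\{0,1\}$. For each factor $\alpha=\{i_1,\dots,i_k\}$, join $(i_r,0)$ to $(i_{r+1},1)$, with indices modulo $k$, by an edge marked $\alpha$. Every vertex meets at most one edge with a given mark. By the degree assumption, $|E(G)|\ge2|V(G)|$.

For an integer $N\ge2$, take the vertices $(v,z)$ with $v\in V(G)$ and $z\in\{1,\dots,N\}^{E(G)}$. For each edge $a$ of $G$ between $(i,0)$ and $(j,1)$, join $((i,0),z)$ to $((j,1),z+\mathbf 1_a)$ whenever both exist. Here $\mathbf 1_a$ is a coordinate vector. Some connected component $\Gamma$ of this graph satisfies
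\begin{align}
|E(\Gamma)|\ge2(1-1/N)|V(\Gamma)|.\label{eq:dense}
\end{align}
A directed edge of $\Gamma$ projects to a step and inherits its weight. A closed walk in $\Gamma$ crosses each edge of $G$ equally often in both directions. Its projection therefore has ratio one.

\emph{Step 2: Exponential growth.} Define a matrix $Q$ on the directed edges of $\Gamma$. If $e'$ starts where $e$ ends, let $Q(e',e)$ be $1-w(e')$ when $e'=\bar e$, and $w(e')$ otherwise. The remaining entries are zero. The non-zero entries are the absolute gains of the projected pairs. The matrix is irreducible, so it has a positive Perron vector $\xi$, with eigenvalue $\lambda$. We claim that $\lambda>1$ for large $N$.

Suppose that $\lambda\le1$. Let $X_v$ be the sum of $\xi_e$ over the edges entering $v$. For $e$ from $v$ to $v'$, put $u:=\xi_e/X_{v'}$ and $u':=\xi_{\bar e}/X_v$, both in $(0,1]$. The inequality $\xi\ge Q\xi$ at $e$ and $\bar e$ reads
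\[
uX_{v'}\ge X_v\big[u'+w(e)(1-2u')\big],\qquad
u'X_v\ge X_{v'}\big[u+w(\bar e)(1-2u)\big].
\]
Each bracket is a convex combination of a weight and its complement. So both are at least $w_0:=\min_e\min\{w(e),1-w(e)\}>0$, where the minimum is over all steps. Multiplying gives
\[
uu'\ge\big[u'+w(e)(1-2u')\big]\big[u+w(\bar e)(1-2u)\big]\ge w_0^2.
\]
The first inequality fails if $u,u'<1/2$. The second forces $\min\{u,u'\}\ge w_0^2$. Hence $u+u'\ge\frac12+w_0^2$. The sum of $u+u'$ over all undirected edges is $|V(\Gamma)|$. With~\eqref{eq:dense}, this gives $1\ge(1-1/N)(1+2w_0^2)$, which is false for large $N$. Fix such an $N$.

\emph{Step 3: A return path of either sign.} Fix a directed edge $e$ of $\Gamma$, and use the same letter for its projection. We construct walks $P$ and $P'$ in the factor graph, from the end of $e$ to its start.

Both begin with $\bar e$. Both then travel to a closed walk of ratio less than one, traverse it, and retrace the connecting path. Next they travel to a variable that lies in three distinct factors $\alpha_1,\alpha_2,\alpha_3$. An \emph{excursion} from this variable is a step followed by its reverse. The walk $P$ makes excursions through $\alpha_1,\alpha_3$, whereas $P'$ makes them through $\alpha_1,\alpha_2,\alpha_3$. Finally, both retrace the path to the start of $e$.

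The closed walks $(e,P)$ and $(e,P')$ have ratio less than one. The second has exactly one more consecutive pair within a common factor. Their gains are therefore non-zero and of opposite signs.

\emph{Step 4: Selection.} The entry $Q^R(e,e)$ is the total absolute gain of the walks $(e_0,\dots,e_R)$ in $\Gamma$ with $e_0=e_R=e$, counting the $R$ consecutive pairs of each. Split these walks into at most $2(R+1)$ classes by sign and total delay. Since $\limsup_RQ^R(e,e)^{1/R}=\lambda>1$, a suitable $R$ and class have arbitrarily large total absolute gain.

Project the walks in this class and append $P$ to all of them, or $P'$ to all of them, so that the gains are negative. Each resulting closed walk has the ratio of $(e,P)$, by Step~1. This gives (a). A vertex of $\Gamma$ meets at most one edge per factor, so a walk ending in $e$ is determined, backwards, by its factors. This gives (c), and shows that distinct walks have distinct projections. Their gains thus add, which gives (b).
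\end{proof}

\subsection{An Oscillating Model}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(ii)}]
Take $\cW$ from Lemma~\ref{lem:walks}, and write its walks as $(e_1,\dots,e_n)$.

\emph{Step 1: The circuit.} Create a \emph{gate} for each distinct suffix $(e_r,\dots,e_n)$ with $2\le r\le n$, and place it at the variable where $e_r$ starts. Add a root gate $g_0$, representing the empty suffix, at the common base of the walks. Draw a \emph{wire} along $e_r$ from $(e_r,\dots,e_n)$ to $(e_{r+1},\dots,e_n)$. Also draw a wire along $e_1$ from $g_0$ to each $(e_2,\dots,e_n)$.

By (c), a gate has at most one incoming wire through each factor. The root has exactly one incoming wire, through a factor that we call $\alpha_0$. Deleting this wire makes the circuit acyclic.

Give the root the level $L_{g_0}:=1$, and give the gate $g=(e_r,\dots,e_n)$ the level
\[
L_g:=\prod_{k=r}^n(1-\eta)\frac{w(\bar e_k)}{w(e_k)}.
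\]
For small $\eta>0$, every wire from $g$ to $g'$ along $e$ satisfies
\begin{align}
w(\bar e)L_{g'}>w(e)L_g.\label{eq:level}
\end{align}
For the wires leaving the root this follows from (a). For the others it holds by construction.

\emph{Step 2: The tables.} The labels of $i$ are its gates and one extra label $\star$. Put $\bt_i(\star):=0$ and $\bt_i(g):=L_g$. We describe an entry of $\bt_\alpha$ by its labels other than $\star$. For a small $\eps>0$, its value is
\begin{itemize}
\item $0$, if there are no such labels;
\item $0$, if there is just one, and that gate has no incoming wire through $\alpha$;
\item $\eps$, if $\alpha=\alpha_0$ and the only such label is $g_0$;
\item $-w(e)L_g$, if there are just two, joined by a wire from $g$ along a step $e$ through $\alpha$;
\item $1$, in all other cases.
\end{itemize}
By~\eqref{eq:level}, there are no opposite wires through the same factor, so this is well defined.

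\emph{Step 3: The minimizers.} Say that the messages are \emph{nominal} if $o_{i\alpha}(\star)=0$ and the message at $g$ read along each step $e$ equals $w(e)L_g$. Consider the minimization defining $m_{i\alpha}$ for nominal messages.

At a gate $g$, the entry of an incoming wire through $\alpha$ gives the candidate $0$. If there is no such wire, the entry with $g$ alone gives $0$. For $(g_0,\alpha_0)$ there is also the candidate $\eps$. We call these candidates \emph{designated}. The entry of an outgoing wire to $g'$ along $e$ gives $w(\bar e)L_{g'}-w(e)L_g>0$. Every other entry gives at least $1$.

At $\star$, the designated candidate is the all-$\star$ entry, with value $0$. Entries with one gate, and entries equal to $1$, give positive candidates. It remains to consider a wire from $g$ at $k$ to $g'$ at $l$, with $k,l\in\alpha\setminus\{i\}$. It gives
\[
-w(k,\alpha,l)L_g+w(k,\alpha,i)L_g+w(l,\alpha,i)L_{g'}.
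\]
This is positive if $w(k,\alpha,l)=w(k,\alpha,i)$. Otherwise the schedule is alternating and $k$ lies between $i$ and $l$. Then $w(l,\alpha,i)=w(l,\alpha,k)$, and~\eqref{eq:level} gives positivity.

All undesignated candidates thus exceed a positive constant that is independent of $\eps$. Hence there is $\sigma>0$ with the following property. If $\eps\le\sigma$, the tables are perturbed by at most $\sigma$, and the messages read are within $\sigma$ of nominal, then every minimum is attained at a designated candidate.

\emph{Step 4: The dynamics.} The \emph{signal} on a wire is the difference between its message and the nominal value. Suppose that designated candidates attain all minima. Then all messages at $\star$ stay zero. At a gate $g$, the value $m_{i\alpha}(g)$ is the incoming signal through $\alpha$, or $0$ if there is no wire. The one exception is $(g_0,\alpha_0)$, where it is the minimum of the incoming signal and $\eps$. Denote this value in pass $p$ by $s_p$.

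By~\eqref{eq:update}, a non-root gate with incoming signals $t_e$ sends the signal $\sum_e\gamma(e,e')t_e$ along $e'$. The root sends $\gamma(e_n,e_1)s_p$. The directed paths from the root back to itself correspond exactly to the walks in $\cW$. By (b),
\begin{align}
s_p=\min\{\eps,\ -As_{p-K}\}\label{eq:osc}
\end{align}
for the passes $p$ in which $e_1$ is sent.

Initialize the messages as if $s_p=\eps$ for all $p\le0$. That is, propagate this value through the acyclic circuit and compute the messages by~\eqref{eq:update}, with the weights of the last pass of a round. Then~\eqref{eq:osc} holds from the start. Since $A>1$, the value $s_p$ alternates between $-A\eps$ and $\eps$ in consecutive blocks of $K$ passes.

Each signal is a fixed linear combination of earlier values $s_p$. So every message that is read is within $C'\eps$ of nominal, where $C'$ is independent of time and of $\eps$. Choose $\eps<\sigma/(2+2C')$. Induction over the updates and Step~3 now justify the supposition about the minima. The belief difference between $g_0$ and $\star$ is $1+s_p$, which does not converge from round to round.

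\emph{Step 5: Perturbations.} Change all table entries by at most $\delta$, keeping the initial messages. After each update, subtract from each message its value at $\star$. This changes later beliefs only by constants.

While the minima are designated, each local equation in Step~4 acquires an error $O(\delta)$. The circuit is acyclic apart from the root's incoming wire, so~\eqref{eq:osc} holds with an error $O(\delta)$, uniformly in time. If $s_{p-K}=\eps+O(\delta)$, then $s_p=-A\eps+O(\delta)$. For small $\delta$, the next minimum is attained by the perturbed constant $\eps$, because $A^2\eps>\eps$. This erases the earlier error. So errors do not accumulate, the messages stay within $\sigma$ of nominal, and the oscillation persists.

Absorbing the initial messages into the tables gives an open set of models. The beliefs in a round are continuous functions of the reparametrization at its start. Hence the sequence of reparametrizations does not converge for any of these models.
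\end{proof}

\subsection{Proofs of the Results for SRMP}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:srmp}}]
For degree at least three, both denominators in~\eqref{eq:default} are at least two. So Assumption~\ref{as:graph} holds. The two denominators agree if and only if $\nm_i=0$ or $\nf_i=\nl_i$. If they agree for every $i$, their common values are admissible numbers $c_i$. Conversely, let the weights be reversible, and let $i$ be interior to $\alpha$. By Section~\ref{subsec:reduction}, both weights of $i$ in $\alpha$ equal $\rho_\alpha/c_i$, so its denominators agree. Theorem~\ref{thm:main} proves the equivalence. The weights~\eqref{eq:repair} sum to at most one in each update and depend only on $i$, so they are reversible.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bounded}}]
As for ordinary diffusion~\cite[Lemma~3.2]{vw}, a one-sided bound and invariance of the energy suffice. Write $\theta^0_\alpha=g_\alpha+k_\alpha$, where $k_\alpha:=\min\theta^0_\alpha$ and $g_\alpha\ge0$. Min-marginals commute with adding constants, so an update acts separately on $g$ and on $k$.

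On $k$, it pools some coordinates and redistributes the sum with non-negative fractions adding to one. Hence $\sum_\alpha|k_\alpha|$ never increases, and it starts at no more than $\sum_\alpha\norm{\theta^0_\alpha}$. On $g$, it preserves non-negativity and the function $\sum_\alpha g_\alpha(x_\alpha)$. Every entry of $g$ is therefore at most the initial maximum of this function, which is at most $2\sum_\alpha\norm{\theta^0_\alpha}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A monotone dual bound does not make reweighted message passing converge. On connected graphs of average degree at least four, with weights in $(0,1)$, convergence for all models is equivalent to detailed balance. Default SRMP is always bounded, but it can violate this condition and oscillate. The weights~\eqref{eq:repair} remove the oscillation at the same cost per round.

We do not know the exact criterion on sparser graphs, or for relaxations with nested factors. Our bound on $1/(1-\zeta)$ in Theorem~\ref{thm:linear} grows very quickly with the graph, and we have not determined the true dependence.

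\appendix
\section{A Supporting Lemma}
\label{sec:app}

\begin{lemma}\label{lem:cover}
Let $g$ be a Boolean submodular table, and let $\ell\in\mathbb R$. Put $\nu_i:=1/2$ if $\marg_ig$ is constant, and $\nu_i:=1$ otherwise. There are weights $\pi(x)\in\{0,\frac12,1\}$, supported on $\{x:g(x)=\ell\}$, such that
\[
\sum_{x:\,x_i=a}\pi(x)=\nu_i\qquad\text{whenever }(\marg_ig)(a)=\ell.
\]
\end{lemma}

\begin{proof}
The minimizers of $g$ form a lattice. Let $X_0$ and $X_1$ be its least and greatest elements. Then $\nu_i=1/2$ exactly for $i\in X_1\setminus X_0$. If $\ell<\min g$, take $\pi=0$. If $\ell=\min g$, take the average of the point masses at $X_0$ and $X_1$.

Let $\ell>\min g$, and put $S_a:=\{i:(\marg_ig)(a)=\ell\}$. Then $S_1\cap X_1=\varnothing$ and $S_0\subseteq X_0$. For $i\in S_1$, the sets that contain $i$ and have value $\ell$ minimize $g$ on a sublattice. So there is a largest one, $Y_i$. Since
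\[
g(Y_i\cup X_1)\le g(Y_i)+g(X_1)-g(Y_i\cap X_1)\le\ell,
\]
we have $Y_i\supseteq X_1\supseteq S_0$. If $j\in Y_i\cap S_1$, then $Y_i\subseteq Y_j$. Hence $i\in Y_j$, and so $Y_i=Y_j$.

The distinct sets $Y_i$ therefore contain each element of $S_1$ exactly once, and none of them labels an element of $S_0$ with $0$. Give each of them weight one. Applying the same argument to the submodular function $X\mapsto g(X^{\rm c})$ yields further sets of value $\ell$. These omit each element of $S_0$ exactly once and contain no element of $S_1$. Giving them weight one completes the construction.
\end{proof}

\end{document}
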